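# How many spikes make a useful coincidence? Slow input correlations and a spiking integrate-and-fire readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise correlations that limit the information encoded by a neural population can nevertheless raise the signal-to-noise ratio (SNR) of a downstream neuron. The effect is attributed to coincidence detection, but its existing theory treats the input as a diffusion. Here we ask how many spikes a coincidence must contain for correlations to help. We consider a leaky integrate-and-fire readout with equal excitatory synapses, driven by Poisson spikes whose pooled rate is a rectified Ornstein–Uhlenbeck process. When the correlation time is much longer than the membrane time constant, we obtain the exact limit of the largest SNR gain over all input rates. For stimuli whose rates differ by a factor of at most 1.7, and rate fluctuations no larger than the lower rate, slow correlations can enhance the SNR if and only if the readout needs at least four input spikes to fire. For such readouts, in the limit of low input rates, the best slow correlation time is an explicit multiple of the geometric mean of the membrane time constant and the output inter-spike interval. These results are proved for the spiking model, including its reset.

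## I. INTRODUCTION

The trial-to-trial fluctuations of cortical neurons are correlated. When the shared fluctuations resemble a change of stimulus, pooling more neurons cannot remove them, and they limit the information in the population [1,2]. Their effect on behavior also depends on how the population is read out [3,4]. Valente et al. [5] found stronger correlations in correct than in incorrect trials, and proposed that a readout sensitive to coincident spikes can profit from them.

Ibáñez-Berganza, Bondanelli and Panzeri [6] developed an analytical theory of this proposal for a Neural Encoding-Readout Model (NERM), in which correlated Poisson neurons drive one leaky integrate-and-fire (LIF) neuron. They replace the input by a diffusion and average the LIF response over slow input fluctuations (see also [7]). They find an SNR enhancement when the input is weak and the correlation time $\tau_c$ is not too long. They also report that the diffusion approximation is inaccurate in this regime, and check in simulations with small synaptic weights that the enhancement survives with spiking input.

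A diffusion contains no individual spikes, so this theory leaves out a basic question about the mechanism: *how many spikes must coincide?* We find that, for slow correlations and stimuli of moderate contrast, the answer is four. Correlations increase the firing rate of a detector of pairs or triplets, and even the difference between its responses to two stimuli, but they lower its SNR. In terms of the synaptic weight, the transition occurs at one third of the firing threshold. On the enhancing side we also determine, at low input rates, which slow correlation time is best.

The closest earlier theory, besides Ref. [6], is that of stochastic resonance in rate-modulated Poisson processes, due to Bezrukov and Vodyanoy [8,9]. There the output rate is a prescribed instantaneous function of signal plus noise. Noise amplifies the response through the nonlinearity, and adds a variance proportional to its correlation time. Our Eq. (11) has this structure, with the classical power law for accidental coincidences [10] as the nonlinearity. An instantaneous transducer has neither a reset nor an integration time, and its SNR for a static signal has no optimum in $\tau_c$. For the shot-noise-driven LIF neuron itself, exact results include the solution for Poisson input with exponentially distributed amplitudes [11] and response relations for doubly stochastic input [12]. To our knowledge, neither the four-spike threshold nor the optimal correlation time has been obtained before.

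Section II defines the model. In Sec. III we give the mean and variance of the readout count and the largest gain that slow correlations can produce. In Sec. IV we derive the conditions for enhancement and the optimal correlation time. Section V discusses the implications and limitations. The proofs are in the Appendices.

## II. DEFINITION OF THE SPIKING ENCODING-READOUT MODEL

In the NERM, $N$ Poisson neurons encode a binary stimulus $\pm$. Their rates are Ornstein–Uhlenbeck processes with stimulus-dependent means, variance $v_{\rm V}$, pairwise correlation $\alpha_{\rm V}^2$ and timescale $\tau_c$. All synapses have weight $w\in(0,1)$, so the readout sees only the pooled spike train $\Pi$.

Let $\xi$ be a stationary centered Gaussian process with $\langle\xi(t)\xi(t')\rangle=e^{-|t-t'|/\tau_c}$. Given $\xi$, the train $\Pi$ is Poisson with rate

$$\lambda_\pm(t)=f_\pm(\xi(t)),\qquad f_\pm(z)=\max\{\mu_\pm+\chi(z),0\},\qquad 0<\mu_-<\mu_+ .\tag{1}$$

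The NERM is the **Gaussian case**,

$$\chi(z)=\sqrt v\,z,\qquad v=Nv_{\rm V}\,[1+(N-1)\alpha_{\rm V}^2].\tag{2}$$

The parameters of Ref. [6] are $\mu_{\rm I}=w\mu$ and $v_{\rm c}=w^2v$. A Gaussian rate requires a convention for negative values, and in Eq. (1) we rectify the pooled rate. Unless the Gaussian case is specified, $\chi$ can be any nonconstant, nondecreasing, Lipschitz and piecewise continuously differentiable function with $\langle\chi(\xi)\rangle=0$.

The readout potential $V$ decays as $\dot V=-V/\tau_m$ and jumps by $w$ at each input spike. When a jump brings it to $1$ or above, the readout fires and $V$ is reset to $0$. The smallest number of input spikes, at distinct times, that can fire the readout from rest is

$$k=\lfloor 1/w\rfloor+1 .\tag{3}$$

Thus $k=2$ for $w>1/2$, $k=3$ for $1/3<w\le1/2$, and $k\ge4$ for $w\le1/3$.

Let $n(T)$ be the number of readout spikes in $(0,T]$, with $V(0)=0$. For each stimulus we set $r=\lim\langle n(T)\rangle/T$ and $u=\limsup{\rm Var}\,n(T)/T$ as $T\to\infty$. All our estimates hold equally for the lower limit. For any stimulus-dependent quantity we write $\Delta X=X_+-X_-$ and $\bar X=(X_++X_-)/2$. The SNR per unit time of Ref. [6], and the **gain** due to correlations, are

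$${\rm SNR}^2=\frac{(\Delta r)^2}{\bar u},\qquad \Gamma(\tau_m,\tau_c)=\frac{{\rm SNR}^2}{{\rm SNR}_{\rm w}^2}.\tag{4}$$

Here ${\rm SNR}_{\rm w}$ refers to the same readout with $\chi=0$. Enhancement means $\Gamma>1$.

We hold $w$, $\mu_\pm$ and $\chi$ fixed and vary the two time constants. Multiplying the input rates by a common factor has the same effect on $\Gamma$ as multiplying both time constants by that factor. Varying $\tau_m$ therefore covers all input rates at a given contrast $\mu_+/\mu_-$ and relative fluctuation size.

## III. ANALYTICAL RESULTS ON THE READOUT WITH SPIKING INPUT

### A. Rate mean and variance at short membrane time constant

Consider an input spike preceded by $k-1$ others at lags $\tau_m\theta_i$. These spikes fire the readout from rest when $\theta$ belongs to

$$\mathcal C=\Big\{0<\theta_1<\dots<\theta_{k-1}:\ w\Big(1+\sum_i e^{-\theta_i}\Big)\ge1\Big\}.$$

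With $\theta_0=0$, define

$$\kappa=\int_{\mathcal C}{\rm d}\theta,\qquad h=\frac1\kappa\int_{\mathcal C}\sum_{0\le i<j<k}(\theta_j-\theta_i)\,{\rm d}\theta .$$

Both constants are finite and positive (Appendix C), and depend only on $w$. For each stimulus, the input enters through

$$m_j=\langle\lambda^j\rangle,\qquad a=\langle f'(\xi)^2f(\xi)^{k-2}\rangle,\qquad S=\frac1{\tau_c}\int_{-\infty}^{\infty}{\rm Cov}\big(\lambda(0)^k,\lambda(t)^k\big)\,{\rm d}t .$$

These quantities are independent of both time constants, and $S>0$.

**Result 1.** *Let $x=\tau_m/\tau_c$ and $y=\kappa\tau_m^{k-1}\tau_c$. There are functions $\hat m(\tau_m)$ and $\tilde m(\tau_m)$, independent of $\tau_c$ and tending to $m_k$ as $\tau_m\to0$, such that*

$$\begin{aligned}
r&=\kappa\tau_m^{k-1}\big[\hat m-ha\,x+o(x+\tau_m^k)\big],\\
u&=\kappa\tau_m^{k-1}\big[\tilde m-ha\,x+S\,y+o(x+y)\big]
\end{aligned}\tag{5}$$

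*as $\tau_m\to0$ and $x\to0$, with no restriction on $y$.*

The proof is in Appendix C. The functions $\hat m$ and $\tilde m$ contain corrections that can be much larger than $x+y$. Because they do not depend on $\tau_c$, we can optimize $\tau_c$ without computing them.

Let $r_0=\kappa\tau_m^{k-1}\bar m_k$ be the stimulus-averaged output rate to leading order. Substituting Eq. (5) into Eq. (4) gives, in the same limit,

$$\frac{\Gamma_\infty(\tau_m)}{\Gamma(\tau_m,\tau_c)}=1+A\frac{\tau_m}{\tau_c}+B\,r_0\tau_c+o\Big(\frac{\tau_m}{\tau_c}+r_0\tau_c\Big),\tag{6}$$

where

$$A=h\Big(\frac{2\Delta a}{\Delta m_k}-\frac{\bar a}{\bar m_k}\Big),\qquad B=\frac{\bar S}{\bar m_k^2}>0 .$$

The factor $\Gamma_\infty$ is independent of $\tau_c$. As $\tau_m\to0$ it tends to

$$G_k=\Big(\frac{\Delta m_k}{\mu_+^k-\mu_-^k}\Big)^2\,\frac{\mu_+^k+\mu_-^k}{2\bar m_k}.\tag{7}$$

### B. The largest gain that slow correlations can produce

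Equation (6) concerns low input rates. For slow correlations, no other regime can do better (Appendix D).

**Result 2.** *For every $\tau_0>0$ there is a constant $C$ such that $\Gamma\le C/\tau_c$ whenever $\tau_m,\tau_c\ge\tau_0$. Moreover,*

$$\lim_{R\to\infty}\ \sup\big\{\Gamma(\tau_m,\tau_c):\ \tau_m>0,\ \tau_c\ge R\,\tau_m\big\}=G_k .\tag{8}$$

If $G_k<1$, sufficiently slow correlations therefore lower the SNR at every input rate. If $G_k>1$, Eq. (6) shows that at every sufficiently large ratio $\tau_c/\tau_m$ they raise it when the input rate is low enough.

### C. Intuitive interpretation

At low input rates, most output spikes are caused by isolated groups of $k$ input spikes. The output rate and its Poisson variance are then proportional to $m_k$. A small change of stimulus supplies one of the $k$ spikes, so the signal is proportional to $m_{k-1}$.

Weak correlations increase the probability of a group by a relative amount $v/\mu^2$ for each pair in it. The squared signal gains $2\binom{k-1}2$ such terms, and the variance gains $\binom k2$. In the Gaussian case with nearby stimuli, this gives

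$$G_k\simeq1+\frac{(k-1)(k-4)}{2}\,\frac v{\mu^2}.\tag{9}$$

The variance grows faster for $k<4$, and the signal grows faster for $k>4$. This first-order count does not decide the case $k=4$, which we settle next.

## IV. CONDITIONS FOR SNR ENHANCEMENT

### A. The number of coincident spikes

**Result 3.** *In the Gaussian case, with $v>0$:*

*(i) For $k\ge4$, $G_k$ is strictly increasing in $v$, and $G_k>1$, for all $\mu_+>\mu_->0$.*

*(ii) $G_3<1$ if $\sqrt v\le\mu_-$ and $\mu_+\le1.7\mu_-$.*

*(iii) $G_2<1$ if $\sqrt v\le\mu_-$.*

*Consequently, suppose that $\sqrt v\le\mu_-$ and $\mu_+\le1.7\mu_-$. Then enhancement occurs at arbitrarily large ratios $\tau_c/\tau_m$ if and only if*

$$w\le 1/3 .\tag{10}$$

*For $w>1/3$ there is an $R$ such that $\Gamma<1$ for all $\tau_m>0$ and all $\tau_c\ge R\tau_m$.*

The results of this section are proved in Appendix E. By (i) and Eq. (2), the limiting gain for $k\ge4$ also increases with the shared fraction $\alpha_{\rm V}$, for any $N\ge2$.

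Some restriction on the contrast is necessary in (ii). For weak correlations, $G_3$ increases with $v$ once $\mu_+/\mu_->(3+\sqrt5)/2\approx2.62$. Some restriction on $v$ is also necessary, because for $\sqrt v\gg\mu_+$ rectification raises the mean input rate and $G_3$ grows without bound.

### B. Non-Gaussian rate fluctuations

For fine discriminations, the failure of pair and triplet detectors does not depend on the shape of the rate distribution.

**Result 4.** *Let $\chi$ be as in Sec. II, with $\mu_-+\chi\ge0$, so that no rectification occurs. Then $G_2<1$ at every contrast, and $G_3<1$ for $\mu_+$ sufficiently close to $\mu_-$. For $k\ge3$ and $\beta>1$, the supremum of $\lim_{\mu_+\downarrow\mu_-}G_k$ over all such $\chi$ with $\lambda_-\le\beta\mu_-$ equals $\beta^{\,k-3}$.*

Each coincident spike beyond the third thus multiplies the best possible gain by the peak-to-mean ratio allowed for the input. The supremum is approached by a population that alternates between silence and its peak rate.

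### C. The optimal correlation time

**Result 5.** *Consider the Gaussian case with $v>0$ and $k\ge4$.*

*(i) If $\tau_m\to0$, $\tau_m/\tau_c\to0$ and $r_0\tau_c\to\vartheta\in[0,\infty]$, then*

$$\Gamma\to\frac{G_k}{1+B\vartheta}.\tag{11}$$

*In this limit the enhancement ends at $\tau_c^{\max}=(G_k-1)/(Br_0)$.*

*(ii) The constant $A$ is positive. Set*

$$\tau_c^*=\sqrt{\frac AB\,\frac{\tau_m}{r_0}}\ .\tag{12}$$

*There is an $R$ with the following property. For every $\eta>0$ and all sufficiently small $\tau_m$, any $\tau_c\ge R\tau_m$ with $|\tau_c/\tau_c^*-1|>\eta$ gives a strictly lower SNR than $\tau_c^*$.*

The optimum balances the two losses in Eq. (6). If $\tau_c$ is too short, the input rate changes during a coincidence. If it is too long, one rate fluctuation affects several output spikes and inflates the count variance. The maximum is broad, since both losses are small throughout $\tau_m\ll\tau_c\ll1/r_0$.

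For weak correlations Eq. (12) takes a simple form. Let $d=h/\binom k2$, so that $d\,\tau_m$ is the mean separation between two spikes of a coincidence. Then $A=d\,v\,\partial_v\ln G_k$, and as $v\to0$,

$$\tau_c^*\sim\sqrt{d\,\tau_m\,\tau_c^{\max}} .$$

If we next let $\mu_+\downarrow\mu_-$, then $r_0\tau_c^{\max}\to(k-1)(k-4)/(4k^2)$. In this limit, useful correlations last less than a quarter of the mean output inter-spike interval, for every $k$.

### D. Comparison with the diffusion approximation

The main simulations of Ref. [6] use $w=0.45$, mean currents $32.65$ and $41.5$, and $v_{\rm c}\approx650$. This is a three-spike readout that satisfies the assumptions of Result 3(ii). Equation (E3) below gives $G_3<0.92$. With spiking input, sufficiently slow correlations therefore lower its SNR at every membrane time constant. Since $R$ is not explicit, this does not decide the sign of the effect at the particular time constants simulated there. The simulations of Ref. [6] that show enhancement with spiking input use $w=0.1$, which lies on the enhancing side of Eq. (10).

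A formal calculation indicates why the diffusion theory has no such threshold. As $\tau_m\to0$, the white-noise LIF rate depends on the frozen current $\tilde\mu$ as $\exp(2\tilde\mu/\sigma_{\rm I}^2)$, where $\sigma_{\rm I}^2=w\mu_{\rm I}$. Averaging over $\tilde\mu$ multiplies the rate by $\exp(2v_{\rm c}/\sigma_{\rm I}^4)$. In the same limit $r_-/r_+\to0$, so ${\rm SNR}^2\simeq2r_+$, and an enhancement is predicted for every $w$.

## V. DISCUSSION

A convex response to the input rate is enough for correlations to increase the output rate. Increasing the SNR requires more. For slow correlations of moderate amplitude and stimuli of moderate contrast, the spiking NERM needs coincidences of at least four spikes.

Two predictions follow. First, at low input rates the same correlated input can help one target neuron and harm another, according to whether a unitary synaptic potential is below or above one third of the distance from rest to threshold. Second, the best correlation time can greatly exceed the membrane time constant, because it also grows with the output inter-spike interval. Correlations much slower than the coincidence window can therefore be optimal for a sparsely firing coincidence detector. Both predictions could be tested by injecting synthetic synaptic trains into a neuron.

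The results have several limitations. They are asymptotic at fixed $w$, and we do not claim uniformity as $w\to0$ or $w\downarrow1/3$. They leave open correlations with $\tau_c$ comparable to or shorter than $\tau_m$. They concern the spike-count SNR, and assume equal, instantaneous, excitatory synapses. With inhibition or unequal weights, the threshold need not remain at four.

## Appendix A: Notation and standard tools

In the Appendices we write $\tau=\tau_m$ and omit the stimulus label where possible. Constants $c,C>0$ may depend on $w$ and $f_\pm$, but not on $\tau$, $\tau_c$ or $T$. The symbol $O(\tau^\infty)$ means $O(\tau^p)$ for every $p$. We denote the Lipschitz constant of $f$ by $b$.

Since $f$ grows at most linearly, $m_j\le(C\sqrt j)^j$. The number $K$ of input spikes in an interval of length $\ell$ has $p$th factorial moment $\langle(\int\lambda)^p\rangle\le m_p\ell^p$. In particular,

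$${\rm Prob}(K\ge p)\le m_p\ell^p.\tag{A1}$$

Let $F$ depend on the input in a bounded interval, and suppose that $D_tF=F(\Pi\cup\{t\})-F(\Pi)$ is bounded. The Poisson Poincaré inequality and perturbation formula [13, Chs. 18 and 19] state that

$${\rm Var}(F|\xi)\le\int\lambda(t)\langle(D_tF)^2|\xi\rangle\,{\rm d}t,\qquad \frac{\delta\langle F|\xi\rangle}{\delta\lambda(t)}=\langle D_tF|\xi\rangle .\tag{A2}$$

The covariance operator of $\xi$ has norm at most $2\tau_c$. For a Lipschitz functional $H$ of $\xi$, the Gaussian Poincaré inequality [14] therefore reads ${\rm Var}\,H\le2\tau_c\int\langle(\delta H/\delta\xi(t))^2\rangle\,{\rm d}t$. Applying it to $H=\langle F|\xi\rangle$ and using the law of total variance gives

$${\rm Var}\,F\le\int\big\langle(\lambda(t)+2b^2\tau_c)(D_tF)^2\big\rangle\,{\rm d}t .\tag{A3}$$

Gaussian integration by parts gives

$${\rm Cov}(F,\xi(t'))=\int e^{-|t-t'|/\tau_c}\langle f'(\xi(t))D_tF\rangle\,{\rm d}t .\tag{A4}$$

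Finally, let $M_n=\langle\lambda(t_1)\cdots\lambda(t_n)\rangle$ and $\rho_{ij}=e^{-|t_i-t_j|/\tau_c}$. Price's interpolation formula [15] gives

$$m_n-M_n=\sum_{i<j}(1-\rho_{ij})\int_0^1\Big\langle f'(X_i)f'(X_j)\prod_{l\ne i,j}f(X_l)\Big\rangle_\epsilon{\rm d}\epsilon .\tag{A5}$$

Here the $X_i$ are jointly Gaussian standard variables with correlations $1-\epsilon(1-\rho_{ij})$. The formula extends from smooth to Lipschitz $f$ by mollification.

## Appendix B: Two properties of the spiking readout

### 1. Order preservation

Encode the output count $n$ and the potential $V\in[0,1)$ in the number $z=n+V$. The leak over a time $t$ and an input spike act, respectively, as

$$z\mapsto e^{-t/\tau}z+(1-e^{-t/\tau})\lfloor z\rfloor,\qquad z\mapsto\min\{z+w,\lfloor z\rfloor+1\}.$$

Both maps are nondecreasing and commute with $z\mapsto z+1$. The second sends $z$ into $[z,z+1]$. An extra input spike therefore increases the final count by zero or one:

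$$D_t\,n(T)\in\{0,1\}.\tag{B1}$$

Setting $V$ to zero cannot increase any later cumulative count. Hence $\langle n(T)\rangle$ is superadditive and the limit $r$ exists. Also $r\le m_1$, because each output spike occurs at an input spike.

### 2. Loss of memory

Assume $\tau_c\ge\tau$, let $\tau\to0$, and set $L=\tau\ln^2\tau$ in a fixed unit of time.

**Lemma.** *Let two copies $V,V'$ of the readout receive $\Pi$ after a time $t_0$. Their potentials at $t_0$ may depend on $\xi$ and on the input up to $t_0$. The probability that, at some time after $t_0+L$, exactly one of them fires is $O(\tau^\infty)$, uniformly in these initial potentials and in $\tau_c$. The same holds if both receive one extra spike at an independent time, uniform in an interval of length $L$ after $t_0$.*

*Proof.* Fix $p$. By Eq. (A1), outside an event of probability $O(L^p)$ the interval $(t_0,t_0+L]$ contains at most $p$ spikes, including the extra one. It then contains a silent stretch of length $L/(p+1)$. At the end of this stretch both potentials are below

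$$\delta=e^{-L/[(p+1)\tau]}=O(\tau^\infty).$$

From then until the copies first disagree on whether to fire, $|V-V'|$ decays at rate $1/\tau$ or is set to zero by a common reset.

Suppose that this first disagreement occurs at a time $t\in J_i=(t_0+iL,t_0+(i+1)L]$, with $i\ge0$. Then

$$|V(t^-)-(1-w)|\le\delta_i,\qquad \delta_i=\delta\,e^{-\max(i-1,0)L/\tau}.\tag{B2}$$

For small $\tau$ we have $\delta<(1-w)/2$. Between consecutive input spikes, $V$ then spends a time at most $C\tau\delta_i$ in the band (B2). Its total time there during $J_i$ is at most $C\tau\delta_i(2+K_i)$, where $K_i$ counts the spikes of $\Pi$ in $J_i$.

Since $V(t^-)$ depends only on earlier input, the expected number of spikes of $\Pi$ in $J_i$ that find $V$ in the band is at most

$$C\tau\delta_i\,\Big\langle(2+K_i)\sup_{J_i}\lambda\Big\rangle\le C\tau\delta_i\ln^2\tau .$$

For this bound we cover $J_i$ by $O(\ln^2\tau)$ intervals of length $\tau\le\tau_c$, on each of which $\sup\lambda$ has bounded second moment.

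Just before the extra spike, $V$ equals the trajectory without that spike. The probability that the extra spike falls in $J_i$ and satisfies Eq. (B2) is therefore at most $C\tau\delta_i/L$. Summing over $i$ bounds the total probability by $O(L^p)+O(\tau^\infty)$, and $p$ is arbitrary. ∎

## Appendix C: Proof of Result 1

### 1. The set of coincidences

The set $\mathcal C$ has positive volume because $kw>1$. For $k=2$ it is bounded. For $k\ge3$, the inequality $(k-1)w\le1$ implies that, on $\mathcal C$,

$$\sum_{i\le k-2}(1-e^{-\theta_i})\le e^{-\theta_{k-1}}.$$

The section at large $\theta_{k-1}$ thus has volume $O(e^{-\theta_{k-1}})$. It follows that $\kappa$ and $h$ are finite. It also follows that the part of $\mathcal C$ with $\theta_{k-1}>L/\tau$ has volume $O(\tau^\infty)$.

### 2. Reduction to a readout with finite memory

Let $I_j=(jL,(j+1)L]$, and let $Y_j^{\rm true}$ be the readout count in $I_j$. Let $Y_j$ be the count in $I_j$ of a copy started from rest at time $(j-1)L$. The sequence $Y_j$ is stationary, and $Y_j$ depends only on the input in $I_{j-1}\cup I_j$.

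It suffices to take $T$ to be a multiple of $L$. Put

$$W=n(T)-\sum_{0\le j<T/L}Y_j .$$

By the Lemma, $Y_j^{\rm true}=Y_j$ with probability $1-O(\tau^\infty)$ for $j\ge1$. Both counts are bounded by the input count in $I_j$, so $\limsup|\langle W\rangle|/T=O(\tau^\infty)$.

For $t\in I_j$, omitting blocks beyond $T$, we have

$$D_tW=\sum_{i=j,j+1}D_t(Y_i^{\rm true}-Y_i)+\sum_{i\ge j+2}D_tY_i^{\rm true}.$$

Take $j\ge1$ and $t$ uniform in $I_j$. The first sum vanishes with probability $1-O(\tau^\infty)$, by the Lemma applied with and without the extra spike. So does the second, by the Lemma with $t_0=(j+1)L$. Equation (B1) gives $|D_tW|\le3$ for all $t$.

Equation (A3) and the Cauchy–Schwarz inequality now give

$$\limsup\frac{{\rm Var}\,W}T\le(1+\tau_c)\,O(\tau^\infty),\qquad \frac{{\rm Var}\,n(T)}T\le C(1+\tau_c).$$

The triangle inequality for standard deviations then yields

$$r=\frac{\langle Y_0\rangle}L+O(\tau^\infty),\qquad u=\frac1L\sum_{j\in\mathbb Z}{\rm Cov}(Y_0,Y_j)+(1+\tau_c)\,O(\tau^\infty).\tag{C1}$$

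Note that $x+y\ge2\sqrt{xy}=2\sqrt\kappa\,\tau^{k/2}$. The errors in Eq. (C1) are therefore within those allowed in Eq. (5).

### 3. Expansion in the number of input spikes

Let $\Psi$ depend on the input in an interval $J$ of length at most $3L$, containing $K$ spikes. Suppose that $0\le\Psi\le3K^2$, and that $\Psi=0$ when $K<q$, where $q\ge2$. Expanding the factor $\exp(-\int_J\lambda)$ in the Poisson distribution gives

$$\langle\Psi|\xi\rangle=\sum_{n\ge q}\frac1{n!}\int_{J^n}\psi_n(t_1,\dots,t_n)\prod_{i=1}^n\lambda(t_i)\,{\rm d}t_i,\tag{C2}$$

where

$$\psi_n=\sum_{E\subseteq\{1,\dots,n\}}(-1)^{n-|E|}\,\Psi(\{t_i\}_{i\in E}),\qquad|\psi_n|\le3n^22^n.$$

The $n$th term has $L^2$ norm at most $3n^2(6L)^nm_{2n}^{1/2}/n!$. For any fixed $p\ge q$, the terms with $n\ge p$ consequently sum to $O(L^p)$ in $L^2$.

By Eq. (A5) and Hölder's inequality, $|M_n-m_n|\le(C\sqrt n)^nL/\tau_c$ on $J^n$. Replacing $M_n$ by $m_n$ shows that the mean of these terms has the form

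$$\Big\langle\sum_{n\ge p}(\cdots)\Big\rangle=c_p(\tau)+O(L^{p+1}/\tau_c),\qquad c_p(\tau)=O(L^p),\tag{C3}$$

with $c_p$ independent of $\tau_c$.

### 4. The mean

Apply Eq. (C2) to $\Psi=Y_0$, with $q=k$. Given exactly $k$ input spikes, only the last can fire the readout. The $n=k$ term is therefore

$$\tau^{k-1}\int_0^L{\rm d}t\int_{\mathcal C}{\rm d}\theta\ \mathbf 1\{\tau\theta_{k-1}<t+L\}\prod_{i=0}^{k-1}\lambda(t-\tau\theta_i).\tag{C4}$$

Removing the indicator changes it by $O(\tau^\infty)$ in $L^2$.

Fix $\theta$ and let $x\to0$. All correlations in Eq. (A5) tend to one, uniformly in $\epsilon$. Then $f'(X_i)-f'(X_1)\to0$ in $L^2$, by strong continuity of the Ornstein–Uhlenbeck semigroup. Since $f'$ is bounded and $f$ is Lipschitz, the average in Eq. (A5) tends to $a$. Thus

$$\frac{m_k-M_k}{x}\to a\sum_{i<j}(\theta_j-\theta_i),$$

and the left side is bounded by $C\theta_{k-1}$. By dominated convergence, the mean of (C4) is

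$$L\kappa\tau^{k-1}\big[m_k-ha\,x+o(x)+O(\tau^\infty)\big].$$

For the remaining terms we use Eq. (C3) with $p=k+1$. After division by $L\kappa\tau^{k-1}$, they give a term $O(L^k/\tau^{k-1})=o(1)$ that is independent of $\tau_c$, plus an error $O(xL^{k+1}/\tau^k)=o(x)$. We absorb the first term into $\hat m$. This proves the first line of Eq. (5).

### 5. The variance

Let $H_j=\langle Y_j|\xi\rangle$. Given $\xi$, the counts $Y_i$ and $Y_j$ are independent for $|i-j|\ge2$. Hence

$$\sum_j{\rm Cov}(Y_0,Y_j)=\langle Y_0\rangle+\langle Z\rangle-\langle H_0^2+2H_0H_1\rangle+\sum_j{\rm Cov}(H_0,H_j),\tag{C5}$$

where $Z=Y_0(Y_0-1)+2Y_0Y_1$. We estimate each term after division by $L\kappa\tau^{k-1}$. The first has just been computed.

For $Z$ to be nonzero, there must be at least $k+1$ input spikes in $(-L,2L]$. By Eq. (C3), the second term contributes $o(1)$, independently of $\tau_c$, plus $o(x)$. We absorb the first part into $\tilde m$.

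Since $\|H_0\|_2=O(L^k)$, the third term contributes $O(L^{2k-1}/\tau^{k-1})=o(\tau^{k/2})=o(x+y)$.

For the last term, consider any stationary sequence $Q_j$ of square-integrable functionals of $\xi$ on $I_{j-1}\cup I_j$. The Markov property and the spectral gap $1/\tau_c$ of $\xi$ imply

$$|{\rm Cov}(Q_0,Q_j)|\le e^{-\max(|j|-2,0)L/\tau_c}\,{\rm Var}\,Q_0 .$$

The asymptotic standard deviation is a seminorm on such sequences, and it satisfies

$$\|Q\|_*^2:=\frac1L\sum_j{\rm Cov}(Q_0,Q_j)\le\frac{5L+2\tau_c}{L^2}\langle Q_0^2\rangle .\tag{C6}$$

Set $H_j^0=\kappa\tau^{k-1}\int_{I_j}\lambda(t)^k\,{\rm d}t$. By the definition of $S$,

$$\|H^0\|_*^2=\kappa^2\tau^{2k-2}S\tau_c .$$

For fixed $\theta$, the product in (C4) differs from $\lambda(t)^k$ by a quantity whose $L^2$ norm is bounded and tends to zero with $x$. Minkowski's inequality and dominated convergence, together with the $O(L^{k+1})$ bound on the higher terms, give $\|H_0-H_0^0\|_2=o(L\tau^{k-1})$. By Eq. (C6),

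$$\|H-H^0\|_*^2=o\big(\tau^{2k-2}(L+\tau_c)\big).$$

The last term of Eq. (C5) therefore contributes $Sy+o(y+\tau^{k-1}L)=Sy+o(x+y)$. This proves Result 1. ∎

The same argument applies to constant $f=\mu$, with $a=S=0$. It gives $r\sim u\sim\kappa\tau^{k-1}\mu^k$. Equations (6) and (7) follow on setting

$$\Gamma_\infty=\frac{\kappa\tau^{k-1}}{{\rm SNR}_{\rm w}^2}\,\frac{2(\Delta\hat m)^2}{\tilde m_++\tilde m_-}.$$

## Appendix D: Proof of Result 2

### 1. Membrane time constants bounded away from zero

Let $\tau,\tau_c\ge\tau_0$. In this subsection constants may depend on $\tau_0$. Choose $\ell>0$ with $kwe^{-\ell/\tau_0}\ge1$. Any $k$ input spikes within a time $\ell$ then produce at least one output spike.

Fix an interval $J\subset(0,T]$ of length $\ell$, and condition on the input outside $J$. Let $g_j$ be the mean of $n(T)$ when $J$ contains $j$ independent uniform spikes. With no input in $J$, the readout does not fire there. With $2k$ input spikes it fires at least twice, so the state $z$ at the end of $J$ is larger by at least one. By Appendix B 1, $g_j$ is nondecreasing in $j$ and $g_{2k}-g_0\ge1$.

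Suppose that $0<c_1\le\lambda\le c_2$ on $J$. Bounding the Poisson density from below, and using $D_tn(T)\ge0$, we obtain

$$\int_J\langle D_tn(T)\,|\,\xi,\Pi\setminus J\rangle\,{\rm d}t\ \ge\ \ell e^{-c_2\ell}\sum_{j<2k}\frac{(c_1\ell)^j}{j!}(g_{j+1}-g_j)\ \ge\ c .\tag{D1}$$

For the uncorrelated reference, we sum Eq. (D1) over disjoint intervals and integrate the perturbation formula (A2) over $\mu\in[\mu_-,\mu_+]$. This gives $\Delta r\ge c$. Equations (A2) and (B1) give $u_\pm\le\mu_\pm$. Hence ${\rm SNR}_{\rm w}^2\ge c$.

For correlated input, choose a compact interval $U$ of positive length on which $f$ and $f'$ are bounded below by a positive constant. The probability that $\xi$ stays in $U$ throughout $J$ is positive and nondecreasing in $\tau_c$. Equation (D1) therefore gives

$$\int_0^T\langle f'(\xi(t))D_tn(T)\rangle\,{\rm d}t\ge c\lfloor T/\ell\rfloor .$$

The integrand is nonnegative. By Eq. (A4),

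$${\rm Cov}\Big(n(T),\int_0^T\xi\Big)\ge c\,\tau_c\,(1-e^{-T/\tau_c})\lfloor T/\ell\rfloor .$$

Since ${\rm Var}\int_0^T\xi\le2\tau_cT$, the Cauchy–Schwarz inequality yields $u\ge c\tau_c$. The output rates are bounded by the mean input rates, so $\Gamma\le C/\tau_c$.

### 2. The supremum over all input rates

Fix $\varepsilon>0$. Since $B>0$, Eq. (6) provides $\tau_0$ and $R_0\ge1$ such that $\Gamma\le G_k+\varepsilon$ for $\tau\le\tau_0$ and $\tau_c\ge R_0\tau$. For $\tau\ge\tau_0$ and $\tau_c\ge R\tau$, with $R\ge1$, we have just shown that $\Gamma\le C/(R\tau_0)$. The limit in Eq. (8) is thus at most $G_k$.

Conversely, hold $\tau_c$ fixed and let $\tau\to0$. Equation (6) gives $\Gamma\to G_k$, so the limit is at least $G_k$. ∎

## Appendix E: Proofs of Results 3–5

### 1. Dependence on the correlation strength

In the Gaussian case let $m_0={\rm Prob}(\lambda>0)$. Differentiating the Gaussian average gives $\partial_\mu m_j=jm_{j-1}$ for $j\ge1$, and $\partial_vm_k=\binom k2m_{k-2}$. Define

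$$\gamma_j=\frac12\ln\frac{m_j(\mu_+)}{m_j(\mu_-)}>0,\qquad\text{so that}\qquad\tanh\gamma_j=\frac{\Delta m_j}{2\bar m_j}.$$

Differentiating Eq. (7), we find

$$\partial_v\ln G_k=k(k-1)\frac{\bar m_{k-2}}{\Delta m_k}\,\big(2\tanh\gamma_{k-2}-\tanh\gamma_k\big).\tag{E1}$$

Also $G_k\to1$ as $v\to0$.

**Four or more spikes.** By the Cauchy–Schwarz inequality, $m_{j-1}/m_j$ is nonincreasing in $j$. Since $\partial_\mu\ln m_j=jm_{j-1}/m_j$, integration over $\mu$ gives

$$\gamma_k\le\frac k{k-2}\gamma_{k-2}\le2\gamma_{k-2}\qquad(k\ge4).$$

For $\gamma>0$ we have $\tanh2\gamma<2\tanh\gamma$. The right side of Eq. (E1) is therefore positive, which proves Result 3(i).

**Two spikes.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z=\mu/\sqrt v\ge1$. Then

$$\partial_\mu\ln m_2\ge\frac{2\mu}{\mu^2+v}\ge\frac1\mu,\qquad\partial_\mu\ln m_0=\frac{z\phi(z)}{\mu\Phi(z)}\le\frac{\phi(1)}{\mu\Phi(1)}<\frac1{3\mu}.$$

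Hence $\gamma_2\ge3\gamma_0$. Moreover $1/2\le m_0\le1$, so $\tanh\gamma_0\le1/3$. The ratio

$$\frac{\tanh3\gamma}{\tanh\gamma}=\frac{3+\tanh^2\gamma}{1+3\tanh^2\gamma}\tag{E2}$$

exceeds $2$ exactly when $\tanh^2\gamma<1/5$. The right side of Eq. (E1) is thus negative throughout $0<v\le\mu_-^2$. This proves Result 3(iii).

**Three spikes.** We have

$$m_3=\mu^3+3\mu v+\big\langle\max\{-\mu-\sqrt v\,\xi,0\}^3\big\rangle .$$

The last term is positive and decreasing in $\mu$. It lowers $\Delta m_3$, which stays positive, and raises $\bar m_3$. Therefore

$$G_3<\frac{(1+3v/P)^2}{1+3v/Q},\qquad P=\mu_+^2+\mu_+\mu_-+\mu_-^2,\quad Q=\mu_+^2-\mu_+\mu_-+\mu_-^2 .\tag{E3}$$

This bound is below one exactly when $3vQ<P(P-2Q)$. Scale to $\mu_-=1$ and write $\mu_+=1+\epsilon$. Then $v\le1$, and

$$P(P-2Q)-3Q=\epsilon\,(3-2\epsilon-2\epsilon^2-\epsilon^3).$$

The factor in parentheses is decreasing and equals $0.277$ at $\epsilon=0.7$. This proves Result 3(ii). The remaining statements of Result 3 follow from Eqs. (3) and (8). ∎

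At $v=0$ we have $\gamma_3=3\gamma_1$ and $\tanh\gamma_1=(\mu_+-\mu_-)/(\mu_++\mu_-)$. Equations (E1) and (E2) then give the contrast $(3+\sqrt5)/2$ quoted in Sec. IV A. As $v\to\infty$, $\Delta m_3$ is of order $v$ and $\bar m_3$ is of order $v^{3/2}$, so $G_3$ is of order $\sqrt v$.

### 2. Non-Gaussian fluctuations

Without rectification, $m_1=\mu$ and $m_2=\mu^2+\langle\chi^2\rangle$. Correlations leave $\Delta m_2$ unchanged and raise $\bar m_2$, so $G_2<1$.

For $k\ge3$, with all moments evaluated at $\mu=\mu_-$,

$$\lim_{\mu_+\downarrow\mu_-}G_k=\frac{m_{k-1}^2}{m_k\,\mu^{k-2}}<\frac{m_{k-2}}{\mu^{k-2}}.$$

This is the Cauchy–Schwarz inequality. It is strict because $f$ is continuous and nonconstant, so that $\lambda$ is not concentrated on zero and one positive value. For $k=3$ the right side equals one. If $\lambda\le\beta\mu$, it is at most $\beta^{k-3}$.

Finally, approximate by admissible functions $f$ of mean $\mu$ the step function that equals $\beta\mu$ with probability $1/\beta$ and zero otherwise. Then $m_j\to\beta^{j-1}\mu^j$, and the limiting gain tends to $\beta^{k-3}$. This proves Result 4. ∎

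### 3. The optimal correlation time

Result 5(i) follows directly from Eq. (6).

In the Gaussian case $a=vm_{k-2}$. Comparing the definition of $A$ with Eq. (E1) gives $A=d\,v\,\partial_v\ln G_k$, which is positive for $k\ge4$. With $q=\tau_c/\tau_c^*$, Eq. (6) becomes

$$\frac{\Gamma_\infty}\Gamma-1=\sqrt{ABr_0\tau}\,\Big(q+\frac1q\Big)(1+\zeta),\tag{E4}$$

where $\zeta\to0$ as $\tau\to0$ and $\tau/\tau_c\to0$. Choose $R$ so that $|\zeta|\le1/2$ for $\tau_c\ge R\tau$ and small $\tau$. Since $\tau_c^*/\tau\to\infty$, this range includes $\tau_c^*$.

For $q\notin[1/8,8]$, the factor $(q+1/q)(1+\zeta)$ exceeds $4$, whereas at $q=1$ it is at most $3$. For $q\in[1/8,8]$, we have $\zeta\to0$ uniformly as $\tau\to0$, and $q+1/q$ has its unique minimum at $q=1$. Since $\Gamma_\infty$ does not depend on $\tau_c$, this proves Result 5(ii). ∎
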